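# Optimal Reaction Coordinates: The Sharp Trade-off between Dimension, Lag Time and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reaction coordinate (RC) is good if the transition densities of a Markov process depend on the starting point essentially only through the RC. We ask how many components such an RC needs when no spectral gap or slow manifold is assumed. Suppose that, up to rare events, the present state carries information $I$ about the state one lag time later. We show that after $n$ lag times the best stable $r$-dimensional RC has worst-case lumpability loss $\min\{1, I/((n-1)\log r)\}$. This holds asymptotically for large $I$, with the exact constant. In spectral terms, the worst-case dimension needed for loss $\varepsilon$ in a reversible system with $N$ slow modes is $N^{\Theta(1/(1+\varepsilon n))}$. For fixed $\varepsilon$, it drops to $O(\log N)$ after $O(\log N)$ lag times.

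## 1 Introduction

Model reduction for stochastic dynamics rests on the expectation that, after some time, a few observables suffice to predict the future. Bittracher, Mollenhauer, Koltai and Schütte [1] made this precise through the *lumpability loss*, the mean distance between the transition density and a density that depends only on the RC. They verify a small loss for systems with a transition manifold, a slow-fast structure or a spectral gap.

Their definition involves a tolerance, a lag time and a dimension. They point out that these must be balanced, and then keep the last two fixed [1, Remark 3.6]. They also note that $K$ dominant eigenfunctions give a $K$-dimensional RC, and that nonlinear dependencies often allow fewer components [1, Section 3.3.3]. This suggests a question: *how much reduction in dimension does a longer lag time guarantee, in every system?* Our answer has three parts.

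**An exact trade-off.** The worst case is governed by the predictive information $I$ at a reference lag $\tau$. At lag $n\tau$, the loss $\varepsilon$ and the dimension $r$ obey
$$\varepsilon\,(n-1)\log r\approx I .$$
The upper bound is explicit and does not need reversibility. Reversible continuous-time systems attain it, including the constant.

**Fewer coordinates than slow modes.** Let $N$ be the effective number of modes that have not decayed at time $\tau$. Then $N^{1/((n-1)\varepsilon)+o(1)}$ coordinates always suffice at lag $n\tau$, even if none of these modes has decayed by then. Conversely, at every fixed $n$, some systems need a positive power of $N$.

**A criterion for existence.** A family of systems has good RCs of bounded dimension at bounded lag times if and only if its predictive information is bounded, up to rare events, at bounded lag times.

Section 2 reviews earlier work. Section 3 defines stable RCs and the measures of complexity. Section 4 derives the trade-off, and Section 5 constructs the systems that attain it. Section 6 discusses the limits of the results. Two technical lemmas are proved in the appendices.

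## 2 Related work

**Dimension of RCs.** The transition manifold approach [2] assumes that the transition densities lie near a manifold of given dimension. The variational principles in [1, 3] select the best RC of a given dimension. Kozdoba and Mannor [4] work with an intrinsic dimension built from distances between predictive laws. Marzen and Crutchfield [5] bound the number of predictive features, at small distortion, through fractal dimensions. We assume no geometric dimension, and derive a bound on it from one scalar quantity.

**Compression of kernels.** Lovász and Szegedy [6] show that the rows of the square of a bounded symmetric kernel form a compact set in $L^1$. They relate its coverings to weak regularity partitions. In our terms this concerns $n=2$. For a single channel, Harsha et al. [7] show that the message needed to reproduce a conditional law can be exponentially longer than the mutual information. Sharan et al. [8] discuss this as an obstacle to prediction with small memory. We determine how the exponent decreases under iteration of a Markov kernel. To our knowledge, both this dependence on $n$ and the matching lower bounds are new. A trade-off of similar form, between the number of large eigenvalues and the expansion of small sets, appears in [9].

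**Techniques.** Our notion of stability and Lemma 3.2 are averaged versions of the Lipschitz widths of Petrova and Wojtaszczyk [10] and of their comparison with entropy numbers. The sampling step follows Maurey's empirical method, Wyner's soft covering [11] and Croot–Sisask sampling [12]. Telescoping entropy increments is classical for random walks [13]. The lower bounds build the index problem of one-way communication [14] into a reversible process, using BCH codes and expanders.

## 3 Characterization of stable RCs

### 3.1 The dynamics

A *system* is a stationary Markov process $(X_t)$ on a Borel subset $\mathbb X$ of a Euclidean space. Its invariant measure $\mu$ has a positive density $\pi$, and it has jointly measurable transition densities $p^t$. We write
$$q^t(x,y)=\frac{p^t(x,y)}{\pi(y)},\qquad Z_t=q^t(X_0,X_t).$$
The total variation distance between probability densities is $d(\nu,\nu')=\frac12\|\nu-\nu'\|_{L^1}$. Logarithms are natural.

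### 3.2 Stable RCs and codebooks

**Definition 3.1 (Stable RC).** A *$\Lambda$-stable $r$-dimensional RC* consists of a continuous map $\xi:\mathbb X\to[0,1]^r$ and probability densities $p_L(z,\cdot)$, $z\in[0,1]^r$, such that
$$d\big(p_L(z,\cdot),p_L(z',\cdot)\big)\le\Lambda|z-z'|_\infty .$$
Its *loss* at lag $t$ is
$$\int d\big(p^t(x,\cdot),\,p_L(\xi(x),\cdot)\big)\,d\mu(x).$$
Let $\mathscr L_t(r,\Lambda)$ be the infimum of the loss, and put
$$\mathscr L_t(r)=\mathscr L_t(r,2),\qquad r_\varepsilon(t)=\min\{r:\mathscr L_t(r)\le\varepsilon\}.$$

The loss is half the left-hand side of the lumpability condition (L) in [1], so it lies in $[0,1]$.

A *codebook* is a finite set $\mathcal C$ of probability densities. Put
$$D_t(M)=\inf_{|\mathcal C|\le M}\int\min_{\nu\in\mathcal C}d\big(p^t(x,\cdot),\nu\big)\,d\mu(x).$$
Both $\mathscr L_t$ and $D_t$ are nonincreasing in $t$, because propagating densities by the dynamics contracts $d$. In particular, a bound at one lag holds at all later lags, as (L) requires.

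**Lemma 3.2.** *For all $\beta,\Lambda>0$,*
$$\mathscr L_t(r)\le D_t(2^r),\qquad \mathscr L_t(r,\Lambda)\ge D_t\big(\lceil\Lambda/\beta\rceil^r\big)-\beta .$$

*Proof.* Index a codebook $(\nu_v)$ by the vertices $v$ of the cube. Let $v(z)$ be a vertex nearest to $z$, and set
$$b(z)=\min_i|2z_i-1|,\qquad p_L(z,\cdot)=b(z)\,\nu_{v(z)}+(1-b(z))\,\pi .$$
This map is $2$-Lipschitz on each of the $2^r$ closed subcubes of side $1/2$. Since $b=0$ where they meet, it is $2$-Lipschitz on the whole cube. The map sending $x$ to its best vertex is measurable, hence an $L^1(\mu)$-limit of continuous maps into the cube. This gives the first inequality.

For the second, divide the cube into $\lceil\Lambda/\beta\rceil^r$ equal subcubes and use the values of $p_L$ at their centres as a codebook. ∎

**Remark 3.3.** Some stability is needed for dimension to have a meaning. Since $L^1$ is separable, $D_t(M)\to0$ as $M\to\infty$. Interpolating a codebook along $[0,1]$ then shows that $\mathscr L_t(1,\Lambda)\to0$ as $\Lambda\to\infty$, in every system. The particular value $\Lambda=2$ matters little. By Lemma 3.2, passing from a larger $\Lambda$ to $2$ costs a factor $O(\log(\Lambda/\beta))$ in dimension and $\beta$ in loss.

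### 3.3 Predictive information and slow modes

**Definition 3.4.** For $\eta\ge0$, the *$\eta$-trimmed predictive information* and the *number of slow modes* are
$$I_\eta(t)=\inf_{\mathbb P(G)\ge1-\eta}\mathbb E\big[1_G\log(1+Z_t)\big],\qquad \mathcal N(t)=\mathbb E Z_t=\iint (q^t)^2\,d\mu\,d\mu .$$

Since $\mathbb E[1/Z_t]\le1$, the quantity $I_0(t)$ exceeds the mutual information $\mathbb E\log Z_t$ of $X_0$ and $X_t$ by at most $\log2$. Trimming discards rare events, to which the loss is also insensitive.

For a reversible system with generator eigenvalues $\theta_i$, we have $\mathcal N(t)=\sum_ie^{2\theta_it}$, which explains the name. Jensen's inequality gives
$$I_\eta(t)\le I_0(t)\le\log(1+\mathcal N(t)).\tag{1}$$

Bounded information is necessary for a good RC.

**Proposition 3.5.** *If $0<\varepsilon\le1/4$ and $\mathscr L_t(r)\le\varepsilon$, then $I_{4\varepsilon}(t)\le(r+1)\log(5/\varepsilon)$.*

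*Proof.* By Lemma 3.2, there is a codebook $\mathcal C$ of size at most $M=\lceil4/\varepsilon\rceil^r$ with mean error below $2\varepsilon$. Let $S=\{(x,y):q^t(x,y)>M/(2\varepsilon)\}$. For almost every $y$ we have $\int q^t(x,y)\,d\mu(x)=1$. Hence $(\mu\otimes\nu)(S)\le2\varepsilon/M$ for each $\nu\in\mathcal C$, and
$$\mathbb P\big((X_0,X_t)\in S\big)\le2\varepsilon+\sum_{\nu\in\mathcal C}(\mu\otimes\nu)(S)\le4\varepsilon .$$
Outside this event, $1+Z_t\le(5/\varepsilon)^{r+1}$. ∎

## 4 A trade-off law for optimal RCs

From now on, time is measured in units of the reference lag, so $\tau=1$. The lag $n\ge2$ is an integer.

### 4.1 Construction from sparse samples

We describe a starting point by about $m$ of its possible positions at time $1$, chosen from a fixed list of landmarks. The number $m$ depends only on how much the first step changes the likelihood of the final state.

**Lemma 4.1.** *Let $k\ge2$ and $m\ge1$ be integers, and let $T,R\ge1$. Put $Z'=q^{k-1}(X_1,X_k)$. Then*
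$$D_k\big((3mT)^{2m}\big)\le\mathbb P(Z_1>T)+\mathbb P(Z'>RZ_k)+2\sqrt{R/m}.$$

The proof is in Appendix A. The variable $Z'$ has the law of $Z_{k-1}$, so a large ratio $Z'/Z_k$ means that information is lost between lags $k-1$ and $k$. The total loss over all lags is bounded by the information at lag $1$. This yields the upper bound.

**Theorem 4.2.** *Let $0<\varepsilon\le1$ and $0<\delta\le\min\{\varepsilon,1/2\}$. Suppose that $I_{\delta^2}(1)+\log(1/\delta)\le H<\infty$. Then*
$$\mathscr L_n(r)\le\varepsilon+7\delta\qquad\text{whenever}\qquad r\ge\frac{200H}{\delta^3}\exp\Big(\frac{H}{(n-1)\varepsilon}\Big).$$

*Proof.* We use a bounded substitute for the logarithm. Set
$$T=e^{H/\delta},\qquad\phi(z)=\log\frac{1+z/\delta}{1+z/T},\qquad f(z)=z\phi(z),$$
and let $\Phi_k=\mathbb E\phi(Z_k)=\iint f(q^k)\,d\mu\,d\mu\ge0$.

The function $\phi$ is increasing, and $0\le z\phi'(z)\le1$. The function $f$ is convex, because $f''(z)=\psi(\delta)-\psi(T)$, where $\psi(c)=(2c+z)/(c+z)^2$ decreases in $c$. Moreover,
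$$\phi(z)\le\log(1/\delta)+\min\{\log(1+z),\log T\},$$
so that
$$\Phi_1\le\log(1/\delta)+I_{\delta^2}(1)+\delta^2\log T\le(1+\delta)H.\tag{2}$$

For $z,z'\ge0$,
$$f(z')-f(z)-f'(z)(z'-z)=z'\big(\phi(z')-\phi(z)\big)-z\phi'(z)(z'-z).$$
The left-hand side is nonnegative by convexity. Since $0\le z\phi'(z)\le1$, it is therefore at least $z'(\phi(z')-\phi(z)-1)_+$.

Insert $z'=q^{k-1}(y,w)$ and $z=q^k(x,w)$, and integrate against $q^1(x,y)\,d\mu(x)\,d\mu(y)\,d\mu(w)$. The term containing the bounded function $f'$ vanishes by the Chapman–Kolmogorov equation. We obtain
$$\Phi_{k-1}-\Phi_k\ge\mathbb E\big(\phi(Z')-\phi(Z_k)-1\big)_+ .\tag{3}$$
In particular, $\Phi_k$ is nonincreasing. Since $\phi(z)\ge\log T$ for $z\ge T$, (2) implies
$$\mathbb P(Z_j>T)\le(1+\delta)\delta\le\tfrac32\delta\qquad(j\ge1).\tag{4}$$

Choose $k\in\{2,\dots,n\}$ with $\Phi_{k-1}-\Phi_k\le\Phi_1/(n-1)$, and put
$$h=\frac H{(n-1)\varepsilon},\qquad R=4e^{1+h},\qquad m=\lceil R/\delta^2\rceil .$$
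On the event $\{Z_k\ge\delta,\ RZ_k<Z'\le T\}$, we have
$$\phi(Z')-\phi(Z_k)\ge\log\frac{Z'}{2\delta}-\log\frac{2Z_k}\delta\ge1+h .$$
By (2) and (3), this event has probability at most $(1+\delta)\varepsilon\le\varepsilon+\delta$. Also,
$$\mathbb P(Z_k<\delta)=\iint q^k1_{\{q^k<\delta\}}\,d\mu\,d\mu\le\delta.\tag{5}$$
Together with (4), this gives $\mathbb P(Z'>RZ_k)\le\varepsilon+\frac72\delta$. Lemma 4.1 and $D_n\le D_k$ now yield
$$D_n\big((3mT)^{2m}\big)\le\varepsilon+7\delta .$$

It remains to count. We have $m\le12e^h/\delta^2$ and $H/\delta\ge2\log2$. Hence
$$\log(3mT)\le\log36+h+2\log(1/\delta)+H/\delta\le5.6\,H/\delta .$$
Thus $2m\log_2(3mT)\le200He^h/\delta^3$, and Lemma 3.2 completes the proof. ∎

**Corollary 4.3.**

*(a) Let $0<\delta\le1/2$, and let $H$ be as in Theorem 4.2. Then $\mathscr L_n(r)\le8\delta$ for $n\ge1+H/\delta$ and $r\ge600H/\delta^3$. If $\mathcal N(1)<\infty$, one may take $H=\log((1+\mathcal N(1))/\delta)$.*

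*(b) For a family of systems, the following are equivalent.*

1. *For each $\varepsilon>0$, there are $r$ and $t$ such that $\mathscr L_t(r)\le\varepsilon$ throughout the family.*
2. *For each $\eta>0$, there is a $t$ such that $I_\eta(t)$ is bounded on the family.*

*Proof.* For (a), take $\varepsilon=\delta$ and use (1). For (b), combine Proposition 3.5 with Theorem 4.2, using $t$ as the reference lag. ∎

### 4.2 Sharpness

Our main result states that the exponent in Theorem 4.2 is exact.

**Theorem 4.4.** *Fix $n\ge2$ and $\lambda>0$. Let $\mathscr L^*(H,\eta)$ be the supremum of $\mathscr L_n(\lceil e^{\lambda H}\rceil)$ over all systems with $I_\eta(1)\le H$. Then*
$$\lim_{\eta\downarrow0}\liminf_{H\to\infty}\mathscr L^*(H,\eta)=\lim_{\eta\downarrow0}\limsup_{H\to\infty}\mathscr L^*(H,\eta)=\min\Big\{1,\frac1{(n-1)\lambda}\Big\}.$$
*The same holds if the supremum is restricted to ergodic reversible systems.*

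*Proof.* The upper bound is trivial if $(n-1)\lambda\le1$. Otherwise, take $1/((n-1)\lambda)<\varepsilon\le1$ and $\eta$ small. Apply Theorem 4.2 with $\delta=\sqrt\eta$ and with $H+\log(1/\delta)$ in place of $H$. For large $H$, the required dimension is below $e^{\lambda H}$. The limit superior is therefore at most $\varepsilon+7\sqrt\eta$.

For the lower bound, take $0<\varepsilon<\min\{1,1/((n-1)\lambda)\}$ and a small $\beta\le\eta/8$. Proposition 5.2 below and Lemma 3.2 give, for all large $H$, an ergodic reversible system with $I_\eta(1)\le H$ and
$$\mathscr L_n(\lceil e^{\lambda H}\rceil)\ge\varepsilon(1-9\beta)-\beta .$$
Let $\beta\to0$, and let $\varepsilon$ increase to its bound. ∎

In words, there are systems in which every stable RC with at most $e^{H/(n-1)}$ components has loss close to $1$. Above this threshold, the worst-case loss is inversely proportional to $\log r$.

The spectral version holds up to an absolute constant in the exponent.

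**Theorem 4.5.** *There is an absolute constant $c_0>0$ with the following property. Fix $n\ge2$ and $0<\varepsilon\le1/2$. Let $r^*(N)$ be the supremum of $r_\varepsilon(n)$ over ergodic reversible systems with $\mathcal N(1)\le N$. Then, as $N\to\infty$,*
$$N^{c_0/(1+\varepsilon n)}\le r^*(N)\le N^{\min\{1,\;1/((n-1)\varepsilon)\}+o(1)}\le N^{4/(1+\varepsilon n)} .$$

*Proof.* The exponent $1/((n-1)\varepsilon)+o(1)$ follows from (1) and Theorem 4.2, applied with $\varepsilon-7\delta$ in place of $\varepsilon$ and $\delta$ arbitrarily small.

For the exponent $1+o(1)$, put $\delta=\varepsilon/5$ and use Lemma 4.1 with
$$k=2,\qquad T=N/\delta,\qquad R=N/\delta^2,\qquad m=\lceil R/\delta^2\rceil .$$
Markov's inequality and (5) bound the three error terms by $\delta$, $2\delta$ and $2\delta$. The resulting dimension is $O_\varepsilon(N\log N)$. The last inequality of the theorem holds because $\min\{1,1/((n-1)\varepsilon)\}\le4/(2+\varepsilon n)$.

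For the lower bound, let $k=\lceil1600\varepsilon n\rceil$. Apply Proposition 5.3 below, with $m$ the largest square not exceeding $N^{1/(3k)}$. For large $N$, Lemma 3.2 with $\beta=\varepsilon/20$ gives
$$r_\varepsilon(n)>m^{1/3}\ge N^{1/(10k)} .$$
Since $k\le1600(1+\varepsilon n)$, the claim follows. ∎

## 5 Extremal examples

### 5.1 Common ingredients

Both examples contain a large random table that is forgotten by time $1$, and so adds little to the predictive information. Before it is forgotten, a random entry is copied into a long-lived record. An RC does not know in advance which entry this will be, so it must describe a large part of the table.

**Lemma 5.1.** *Let $\mathcal E$ and $\mathcal W$ be finite sets of entries and words. Let $\sim$ be a relation on $\mathcal W$ under which each word is related to at most $s|\mathcal W|$ words. Start a finite Markov chain at a state $x_\sigma$, where the table $\sigma\in\mathcal W^{\mathcal E}$ is uniform.*

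*Assign to each state $y$ a set $\Gamma(y)\subset\mathcal E\times\mathcal W$ of size at most $g$, by a rule that does not depend on $\sigma$. Suppose that an event $\Omega$ and a random pair $(i^*,w^*)$ satisfy:*

1. *on $\Omega$, we have $(i^*,w^*)\in\Gamma(X_n)$ and $w^*\sim\sigma_{i^*}$;*
2. *$\mathbb P(\Omega,\ i^*=i\mid\sigma)\le1/m$ for all $i$ and $\sigma$.*

*Then, for every $\beta\ge gs$ and every set $\mathcal C$ of at most $M$ probability distributions,*
$$\mathbb E\min_{\nu\in\mathcal C}d\big(p^n(x_\sigma,\cdot),\nu\big)\ge\mathbb P(\Omega)-3\beta-M\exp(-2\beta^3m/g^2).$$

The proof is in Appendix B.

**A compact record.** Let $F$ be the field with $2^b$ elements, and let $F^*=F\setminus\{0\}$. For $a\in F^*$ and $S\subset F^*$, put
$$\chi(a)=(a,a^3,\dots,a^{2k-1})\in F^k,\qquad\chi(S)=\sum_{a\in S}\chi(a).$$
We use the standard property of BCH codes:
$$S\mapsto\chi(S)\text{ is injective on sets of size at most }k.\tag{6}$$
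Indeed, if $\chi(S)=\chi(S')$, then the odd power sums of $S\triangle S'$ below order $2k$ vanish. By squaring, all power sums of orders $1,\dots,2k$ vanish. A Vandermonde determinant then forces $S\triangle S'=\emptyset$.

**Continuous state space.** We construct irreducible reversible chains in continuous time on finite sets. To obtain a system, replace each state $x$ by a cube of volume $\mu(x)$, with disjoint cubes for different states. Let the relative position in the cube be an independent reflected Brownian motion, fast enough that its transition density at time $1$ is at most $2$.

The resulting system is ergodic and reversible, with $\pi\equiv1$. This step increases $I_\eta(1)$ by at most $\log2$, and $\mathcal N(1)$ by at most a factor $2$. It does not decrease $D_n$, since codebooks can be projected onto the finite chain.

### 5.2 A random walk through a refreshed table

**Proposition 5.2.** *Let $n\ge2$, $\lambda>0$ and $0<\varepsilon<1$ satisfy $(n-1)\lambda\varepsilon<1$, and let $0<\beta<1/9$. For all large $H$, there is an ergodic reversible system with*
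$$I_{8\beta}(1)\le H,\qquad D_n\big(\exp(H^2e^{\lambda H})\big)\ge\varepsilon(1-9\beta).$$

*Proof.* **Parameters.** Choose $\alpha\in(0,1/4)$ with $\lambda\varepsilon(n-1+4\alpha)<1-3\alpha$. For $\rho>0$, put
$$\ell=\lfloor(1-3\alpha)\rho\rfloor,\qquad k=\lceil(n+\alpha)\rho\rceil .$$
Fix $\rho$ so large that
$$\lambda\varepsilon(k-\ell)<\ell\tag{7}$$
and that, with probability at least $1-\beta$, a Poisson process of rate $\rho$ has at least $\ell$ points before time $1-2\alpha$ and at most $k$ before time $n$.

Let $\zeta$ be the maximum of $L$ independent exponential times of rate $\kappa=\log L/(1-\alpha)$. Then
$$\mathbb P(\zeta\le t)=\big(1-L^{-t/(1-\alpha)}\big)^L .$$
We can therefore fix $L$ with $\mathbb P(1-2\alpha<\zeta<1)\ge1-\beta$.

Put $g=k^22^k$, fix an integer $Q\ge gL/\beta$, and let $\mathcal W=\{1,\dots,Q\}^L$. Write $w\sim w'$ if the two words agree in at least one position. We may then take $s=L/Q\le\beta/g$ in Lemma 5.1.

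Only $b$ will grow with $H$. Put $\Delta=2^b-1$.

**The chain.** Let $\mathcal E$ be the set of edges $\{u,u+\chi(a)\}$, with $u\in F^k$ and $a\in F^*$. An *active* state $(u,v,\sigma)$ consists of a pointer $u\in F^k$, a register $v\subset\mathcal W$ and a table $\sigma\in\mathcal W^{\mathcal E}$. There is also one inert state. The measure $\mu$ gives mass $1-\varepsilon$ to the inert state and is uniform on the active states. There are three kinds of transitions.

- *Move.* In an active state, at rate $\rho$, draw a uniform label $a\in F^*$. The pointer crosses the edge $i=\{u,u+\chi(a)\}$ and reads the word $\sigma_i$. The register becomes $v\triangle\{\sigma_i\}$.
- *Refresh.* In an active state, for each $j\le L$ at rate $\kappa$, redraw the $j$-th letters of all table entries at once, independently and uniformly.
- *Reset.* In any state, at rate $\beta/n$, redraw the whole state from $\mu$.

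A move with a given label is an involution, and the refresh rates are symmetric. Hence the chain is reversible with respect to $\mu$. Resets make it irreducible.

Start in an active state, and let $\zeta$ be the first time by which all $L$ refresh clocks have rung. Let $\Omega_0$ be the event that

- there are at least $\ell$ moves before time $1-2\alpha$ and at most $k$ before time $n$;
- $1-2\alpha<\zeta<1$;
- there is no reset before time $n$;
- the labels drawn before time $n$ are distinct.

This event depends only on the clocks and the labels. If $k^2/\Delta\le\beta$, it has probability at least $1-4\beta$.

**Information.** Given the clocks and labels, the table at time $1$ is uniform on $\Omega_0$. Next, condition on the clocks and on all labels except the first $\ell$. By (6), on $\Omega_0$ the pointer at time $1$ determines the set of the first $\ell$ labels. For active $x$ and all $y$, it follows that
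$$\mathbb P_x(\Omega_0,\ X_1=y)\le\ell!\,\Delta^{-\ell}\,|\mathcal W|^{-|\mathcal E|}\,1_{\{y\text{ active}\}}\le B\mu(y),$$
where
$$B=\ell!\,\Delta^{-\ell}\,2^{bk+|\mathcal W|}/\varepsilon .$$

If $q^1(x,y)>2B$, then at least half of $\mathbb P_x(X_1=y)$ comes from the complement of $\Omega_0$. Thus $\mathbb P_x(Z_1>2B)\le8\beta$. From the inert state we have $Z_1\le1/(1-\varepsilon)$, which contributes at most $1$ to $\mathbb E\log(1+Z_1)$. Including the passage to continuous space,
$$I_{8\beta}(1)\le\varepsilon\log(1+2B)+1+\log2=\varepsilon(k-\ell)\,b\log2+O(1).$$
Let $b$ be the largest integer for which this bound is at most $H$. Then
$$b\log2=\frac H{\varepsilon(k-\ell)}+O(1).\tag{8}$$

**Loss.** Fix the initial pointer $u$ and register $v$, and let the initial table $\sigma$ be uniform.

Suppose that $y=(u',v',\sigma')$ satisfies $|v\triangle v'|\le k$ and $u'-u=\chi(S)$ with $|S|\le k$. The set $S$ is unique by (6). Let $\Gamma(y)$ consist of all pairs $(i,w)$ with
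$$w\in v\triangle v',\qquad i=\{u+\chi(S'),\ u+\chi(S'\setminus\{a\})\}\quad\text{for some }a\in S'\subset S .$$
For all other states, put $\Gamma(y)=\emptyset$. Then $|\Gamma(y)|\le g$.

Let $i^*$ be the edge crossed in the $\ell$-th move, and let $w^*$ be the word read there. Let $\Omega$ be the part of $\Omega_0$ on which the words read before time $n$ are distinct. On $\Omega_0$, the edges crossed are distinct. Given the clocks and labels, the words read are therefore independent and uniform. Hence
$$\mathbb P(\Omega)\ge1-4\beta-k^2/|\mathcal W|\ge1-5\beta .$$

On $\Omega$, we have $(i^*,w^*)\in\Gamma(X_n)$. The $\ell$-th move precedes $\zeta$, so some letter position has not yet been refreshed, and $w^*\sim\sigma_{i^*}$.

If $i^*=i$, then the first $\ell$ labels lead to one of the two ends of $i$. By (6), the second hypothesis of Lemma 5.1 holds with $m=\Delta^\ell/(2\,\ell!)$.

By (7) and (8), $m\ge e^{\lambda'H}$ for some fixed $\lambda'>\lambda$ and all large $H$. For $M=\exp(H^2e^{\lambda H})$, the last term in Lemma 5.1 is then eventually below $\beta$. So for every $(u,v)$, the error averaged over $\sigma$ is at least $1-9\beta$. The active states have total mass $\varepsilon$, which proves the claim. ∎

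### 5.3 A slow-fast system with few slow modes

In the preceding example, part of the table survives until time $1$ with small probability. Trimming ignores this event, but $\mathcal N(1)$ does not. We now let the entries relax independently and quickly.

**Proposition 5.3.** *Let $n\ge2$, $0<\varepsilon\le1/2$ and $k=\lceil1600\varepsilon n\rceil$. For every large square $m$, there is an ergodic reversible system with*
$$\mathcal N(1)\le m^{3k},\qquad D_n\big(\exp\sqrt m\big)\ge1.1\,\varepsilon .$$

*Proof.* For every square $m$, there is an $8$-regular multigraph on $m$ vertices whose second largest adjacency eigenvalue is at most $5\sqrt2$ (Margulis, Gabber and Galil; see [15, Section 8]). Its simple random walk has spectral gap at least $1/10$.

Let $\mathcal W$ be its vertex set, and let $\mathcal E=\{1,\dots,m\}$. Choose $b$ with $m^2<2^b\le2m^2$, and identify $\mathcal E\times\mathcal W$ with a subset of $F^*$. Let $U\subset F^k$ be the additive group generated by the vectors $\chi(i,w)$.

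A state is a pair $(u,\sigma)\in U\times\mathcal W^{\mathcal E}$. There are two kinds of transitions.

- Each entry $\sigma_i$ performs an independent simple random walk at rate $10\log m$.
- At rate $400\varepsilon$, a uniform entry $i$ is read, and $u$ becomes $u+\chi(i,\sigma_i)$.

The chain is irreducible and has symmetric rates.

**Slow modes.** Every nonzero relaxation rate of a single entry is at least $\log m$. The reading part of the generator is negative semidefinite, so adding it can only lower the eigenvalues. Including the passage to continuous space, for large $m$,
$$\mathcal N(1)\le2|U|\,(1+m\cdot m^{-2})^m\le2e\,(2m^2)^k\le m^{3k}.$$

**Loss.** Write $w\sim w'$ if the graph distance between $w$ and $w'$ is at most $\frac15\log m$. Such a ball has at most $9^{(\log m)/5}\le\sqrt m$ vertices, so we may take $s=m^{-1/2}$.

Fix the initial value $u$. Put $\Gamma(u',\sigma')=S$ if $u'-u=\chi(S)$ for some $S\subset\mathcal E\times\mathcal W$ with $|S|\le k$. Otherwise, let $\Gamma(u',\sigma')$ be empty. Thus $g=k$.

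Let $(i^*,w^*)$ be the first entry and word read. Let $\Omega$ be the event that

- the first reading occurs before time $1/100$;
- there are at most $k$ readings before time $n$, all of distinct entries;
- entry $i^*$ makes at most $\frac15\log m$ steps before time $1/100$.

The first condition has probability $1-e^{-4\varepsilon}\ge1.7\varepsilon$. Given this condition, the number of further readings has mean at most $400\varepsilon n$. It is therefore less than $k$ with probability at least $3/4$. The entries read are distinct with probability $1-o(1)$. The last condition also has probability $1-o(1)$, since the number of steps is Poisson with mean $\frac1{10}\log m$. Hence $\mathbb P(\Omega)\ge1.275\,\varepsilon-o(1)$.

Both hypotheses of Lemma 5.1 hold, the second because $i^*$ is uniform and independent of the table. Applying the lemma with $\beta=\varepsilon/30$ and $M=\exp\sqrt m$ proves the claim. ∎

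In this system, the slow variable $u$ has only $O(k\log m)$ bits, and the table relaxes at rate at least $\log m$. Nevertheless, every stable RC with loss at most $\varepsilon$ needs a positive power of $m$ components.

## 6 Discussion and outlook

We have determined the worst-case balance between the three parameters of the lumpability condition. Bounded predictive information suffices for good RCs to exist, independently of the dimension of the state space. In the regime of Theorem 4.4, doubling the additional waiting time $(n-1)\tau$ replaces the required dimension by roughly its square root.

The results have three limits. First, the exact constant is proved for trimmed information. For $\mathcal N$, and by (1) for the untrimmed mutual information, the exponent is shown to be sharp only up to an absolute factor, when $\varepsilon n\ge1$. Second, the construction in Lemma 4.1 uses values of the transition density and many landmarks, so it is not an efficient algorithm. Third, the extremal systems have jumps. It remains open whether Langevin dynamics with a uniform lower bound on the Hessian of the potential needs only $N^{o(1)}$ coordinates at a fixed multiple of the reference lag.

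## Appendix A. Proof of Lemma 4.1

Let $J=\lceil mT\rceil$, and draw independent landmarks $Y_1,\dots,Y_J$ from $\mu$. Let the codebook $\mathcal C$ consist of $\pi$ and all densities
$$\frac1{|S|}\sum_{j\in S}p^{k-1}(Y_j,\cdot),\qquad S\subset\{1,\dots,J\},\quad1\le|S|\le2m .$$
Its size is at most $(J+1)^{2m}\le(3mT)^{2m}$.

Fix $x$, and put $\tilde q=q^11_{\{q^1\le T\}}$. Given the landmarks, include each $j$ in a set $S$ independently, with probability $m\tilde q(x,Y_j)/J\le1$. Define
$$\hat q(w)=\frac1m\sum_{j\in S}q^{k-1}(Y_j,w),\qquad s=\int\hat q\,d\mu=\frac{|S|}m .$$
Then
$$\min_{\nu\in\mathcal C}d\big(p^k(x,\cdot),\nu\big)\le\int\big(q^k(x,w)-\hat q(w)\big)_+\,d\mu(w)+(s-1)_+ .\tag{9}$$
If $0<s\le2$, this follows by choosing $\nu=\hat q\pi/s$. Otherwise, the right-hand side is at least $1$.

Over the joint choice of the landmarks and of $S$, the size $|S|$ is binomial with mean at most $m$. Thus $\mathbb E(s-1)_+\le m^{-1/2}$.

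Now fix $w$, and delete from $\hat q(w)$ all terms with $q^{k-1}(Y_j,w)>Rq^k(x,w)$. What remains is a sum of $J$ independent variables with values in $[0,Rq^k(x,w)/m]$. For almost every $w$, its mean satisfies
$$\bar q(x,w):=\int\tilde q(x,y)\,q^{k-1}(y,w)\,1_{\{q^{k-1}(y,w)\le Rq^k(x,w)\}}\,d\mu(y)\le q^k(x,w).$$
Its variance is therefore at most $R\,q^k(x,w)^2/m$. Since deleting terms only decreases $\hat q(w)$,
$$\mathbb E\big(q^k(x,w)-\hat q(w)\big)_+\le q^k(x,w)-\bar q(x,w)+\sqrt{R/m}\;q^k(x,w).$$
Finally,
$$\iint\bar q\,d\mu\,d\mu=\mathbb P(Z_1\le T,\ Z'\le RZ_k).$$
Take expectations in (9) and integrate over $x$. The expected error of $\mathcal C$ is at most
$$\mathbb P(Z_1>T)+\mathbb P(Z'>RZ_k)+2\sqrt{R/m},$$
so some choice of landmarks achieves this bound. ∎

## Appendix B. Proof of Lemma 5.1

Fix $\nu\in\mathcal C$, and define the weights
$$\omega(i,w)=\nu\{y:(i,w)\in\Gamma(y)\},\qquad\omega(i)=\sum_w\omega(i,w).$$
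Then $\sum_i\omega(i)\le g$. Call an entry $i$ *light* if $\omega(i)\le g/(\beta m)$. At most $\beta m$ entries are not light.

Let $A_\sigma$ be the set of states $y$ for which $\Gamma(y)$ contains a pair $(i,w)$ with $i$ light and $w\sim\sigma_i$. The two hypotheses give
$$\mathbb P(X_n\in A_\sigma\mid\sigma)\ge\mathbb P(\Omega\mid\sigma)-\beta .$$
On the other hand,
$$\nu(A_\sigma)\le\sum_{i\text{ light}}\ \sum_w\omega(i,w)\,1_{\{w\sim\sigma_i\}} .$$
As functions of $\sigma$, the inner sums are independent and lie in $[0,\omega(i)]$. Their total mean is at most $gs\le\beta$, and $\sum_{i\text{ light}}\omega(i)^2\le g^2/(\beta m)$. Hoeffding's inequality yields
$$\mathbb P\big(\nu(A_\sigma)>2\beta\big)\le\exp(-2\beta^3m/g^2).$$

Take a union bound over $\mathcal C$. Outside a set of tables of probability at most $M\exp(-2\beta^3m/g^2)$, every $\nu\in\mathcal C$ satisfies
$$d\big(p^n(x_\sigma,\cdot),\nu\big)\ge\mathbb P(\Omega\mid\sigma)-3\beta .$$
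Averaging over $\sigma$ proves the lemma. ∎
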